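# COMPACT EXACT QUADRATIC PROGRAMMING MODELS FOR STRICTLY CONVEX PIECEWISE LINEAR-QUADRATIC FUNCTIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost terms of extended linear-quadratic programming are optimal values of convex quadratic programs, and are therefore convex and piecewise linear-quadratic. The converse problem is to turn a function given by its pieces into a small quadratic program with exactly the same values. This is done here for strictly convex functions in fixed dimension. If such a function of $n$ variables is quadratic on the $N$ cells of a triangulation of its domain, bounded or not, then $c_nN\log\kappa$ linear inequalities suffice. Here $c_n$ depends only on $n$, and $\kappa$ bounds the coefficients, the distortion of the cells and the reciprocal of the modulus of convexity. The logarithm is necessary even for a fixed triangulation in the plane. For fixed $n$ and rational data, every convex piecewise linear-quadratic function that is strictly convex or everywhere differentiable has an exact model of polynomial length. Consequences are drawn for optimal control and for strongly monotone piecewise affine mappings.

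**Key words.** Piecewise linear-quadratic functions, linear-quadratic programming, extended formulations, piecewise linear isometries, affine variational inequalities

**AMS subject classifications.** 90C20, 90C31, 49N10, 52B70

## 1. Introduction.

Rockafellar [1] based a theory of linear-quadratic programming and optimal control on the functions

$$\rho_{V,Q}(s)=\sup_{v\in V}\{s\cdot v-\tfrac12 v\cdot Qv\},\tag{1.1}$$

where $V$ is a nonempty convex polyhedron and $Q$ is symmetric and positive semidefinite. A cost term

$$f(x)=\rho_{V,Q}(q-Dx)\tag{1.2}$$

has an explicit dual and can be handed to a quadratic programming code. Such terms are convex and piecewise linear-quadratic [1, Prop. 2.3]. They have become a standard modeling device, for instance in statistical estimation [3].

The name "piecewise linear-quadratic" (PLQ) is now applied both to (1.2) and to functions given by quadratic formulas on finitely many polyhedra [2, Def. 10.20]. The reach of the theory in [1] depends on whether one can pass from the second description to the first, and at what cost. A convex piecewise *linear* function needs only one inequality per piece, besides those defining its domain. Our aim is a counterpart of this fact for quadratic pieces.

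In one variable it is enough to add up hinge and Huber terms [4]. In several variables there are algebraic representations of PLQ functions [5], but these are not convex programs. Inverse parametric programming [6] realizes a prescribed piecewise affine map as an image of the optimal *solution*, without prescribing the optimal *value*. The disjunctive construction of Ceria and Soares [7] gives the right values, but uses second-order cones. Replacing those cones by the polyhedra of Ben-Tal and Nemirovski [8] gives a small model that is only approximate. We know of no published bound on the size of exact quadratic programming models for general strictly convex PLQ functions of two or more variables.

We prove that such a function, if quadratic on the $N$ cells of a triangulation, has the form (1.2) with $V$ defined by equations and at most

$$c_nN\log\kappa$$

inequalities. The condition number $\kappa$ is defined in §2. In fixed dimension the size is thus linear in the number of cells and in the number of digits of $\kappa$. In particular, for every convex PLQ function $f$, the regularization $f+\frac\varepsilon2|\cdot|^2$ has an exact model with $O(\log(1/\varepsilon))$ inequalities. This order cannot be improved in general, and for $\varepsilon=0$ there may be no model at all.

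The difficulty is geometric. A model yields a decomposition $f=\frac12|z|^2+w$ with $z$ and $w$ piecewise affine. The map $z$ then preserves the lengths of paths, measured in the domain by the Hessian of $f$. For compact Euclidean polyhedra such maps exist by theorems of Zalgaller [9], Krat [10] and Akopyan; see Minemyer [11]. Those theorems do not give a convex program. Moreover, the number of affine pieces of $z$ may have to be exponential in $\log\kappa$ (Example 2.4), so a small model cannot list them.

We therefore build $z$ together with a small polyhedral relaxation of its graph. One ingredient is the folding by reflections of [8], as developed by Kaibel and Pashkovich [12]. Another is Balas's description of the convex hull of a union [13]. The third is an isometric extension theorem, Proposition 3.3, which only doubles the number of inequalities. It plays the role of Brehm's theorem [14] in higher codimension, and was suggested by the constructive Kirszbraun theorem of Bauschke and Wang [15].

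The main theorem and the lower bound are stated in §2. The construction occupies §§3 and 4, and the proof is completed in §5. Applications follow in §6. The constant $c_n$ that we obtain grows faster than exponentially. We do not know whether it can be made polynomial in $n$, or whether the factor $N$ is optimal.

## 2. Models and their size.

All convex functions below are proper. A *model* of a function $f$ on $\mathbf R^n$ is a formula

$$f(x)=\min_u\{g(x,u)\mid (x,u)\in\Pi\},\tag{2.1}$$

where $g$ is a convex quadratic function and $\Pi$ is a convex polyhedron. The minimum over the empty set is $\infty$. We write $\operatorname{qc}(f)$ for the least number of inequalities defining $\Pi$ in a model of $f$, with $\operatorname{qc}(f)=\infty$ if there is none. Equations are not counted. The number $\operatorname{qc}(f)$ also bounds the auxiliary variables needed, since everything except $x$ and the slacks can be minimized out by linear algebra.

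Similarly, a polyhedron has *size* at most $r$ if it is a linear image of the solution set of a system of linear equations and $r$ linear inequalities. For cones the system is taken to be homogeneous.

**PROPOSITION 2.1.** *For a convex PLQ function $f$, the number $\operatorname{qc}(f)$ is the least number of inequalities defining $V$ in a representation* (1.2). *Furthermore $\operatorname{qc}(f^*)=\operatorname{qc}(f)$, where $f^*$ is the conjugate.*

*Proof.* By adding variables and equations we can arrange that $x$ enters (2.1) only through the right sides of the constraints. The dual program then has one sign constraint for each inequality, and $x$ enters only its objective, linearly. Its feasible set is nonempty because $f$ is finite somewhere. By quadratic programming duality [1, Thm. 2.2] its value is $f(x)$ for every $x$, which gives (1.2). Conversely, dualizing (1.1) turns (1.2) into a model with the same number of inequalities.

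Finally, $f^*(y)=\sup\{y\cdot x-g(x,u)\mid(x,u)\in\Pi\}$ has the form (1.2). Hence $\operatorname{qc}(f^*)\le \operatorname{qc}(f)$, and equality follows from $f^{**}=f$. □

Let $f$ be strictly convex and PLQ. Taking coordinates in the affine hull of $\operatorname{dom}f$, we may suppose that $\operatorname{dom}f$ has nonempty interior. Let $X\subset\mathbf R^{n+1}$ be the closed cone generated by $\operatorname{dom}f\times\{1\}$.

A *triangulation* of $\operatorname{dom}f$ is a face-to-face subdivision of $X$ into finitely many $(n+1)$-dimensional simplicial cones $X_\sigma$, with a generator chosen on each of their extreme rays. Its *cells* are the sets $\{x\mid (x,1)\in X_\sigma\}$. For a bounded domain these are ordinary simplices. We require that

$$f(x)=\tfrac12x\cdot H_\sigma x+h_\sigma\cdot x+\gamma_\sigma\quad\text{when }(x,1)\in X_\sigma .$$

Such a triangulation always exists: cut $X$ by the coordinate hyperplanes and by the homogenized hyperplanes bounding the pieces of $f$, and triangulate the resulting cones.

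Strict convexity makes each $H_\sigma$ positive definite. Let $W_\sigma$ be the matrix whose columns are the generators of $X_\sigma$. A *condition number* is any $\kappa\ge2$ such that, for every $\sigma$,

$$|W_\sigma|,\ |W_\sigma^{-1}|,\ |H_\sigma|,\ |h_\sigma|,\ |\gamma_\sigma|\le\kappa,\qquad x\cdot H_\sigma x\ge\kappa^{-1}|x|^2\ \text{ for all }x.\tag{2.2}$$

Matrices are measured in the operator norm.

**THEOREM 2.2.** *Let $f$ be a strictly convex PLQ function of $n$ variables, with a triangulation having $N$ cells and condition number $\kappa$. Then there are a constant $\gamma$ and a polyhedron $\Pi\subset\mathbf R^n\times\mathbf R^M$ of size at most $c_nN\log\kappa$ such that*

$$f(x)=\gamma+\min_z\{\tfrac12|z|^2\mid(x,z)\in\Pi\}\quad\text{for all }x.\tag{2.3}$$

*Here $M$ and $c_n$ depend only on $n$. In particular $\operatorname{qc}(f)=\operatorname{qc}(f^*)\le c_nN\log\kappa$.*

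Before proving this we show that the logarithm is needed.

**PROPOSITION 2.3.** *If $\operatorname{qc}(f)\le r$, there is a continuous map $z$ on $\operatorname{dom}f$ such that $z$ and $f-\frac12|z|^2$ are affine on each of at most $2^r$ polyhedra covering $\operatorname{dom}f$.*

*Proof.* Write $g=\frac12|z|^2+w$ in (2.1), with $z$ and $w$ affine in $(x,u)$. For given $x$, all minimizers yield the same $z$ by strict convexity, and hence the same $w$.

Fix a subset of the $r$ inequalities. Consider the pairs $(x,u)$ satisfying the Kuhn–Tucker conditions with these inequalities active and with zero multipliers for the others. They form a polyhedron. Its image under $(x,u)\mapsto(x,z,w)$ is a convex subset of a graph, hence the graph of an affine map on a polyhedron. These $2^r$ closed sets cover $\operatorname{dom} f$. □

*Example* 2.4. (*The logarithm cannot be removed.*) Let $\alpha=\sqrt2-1$ and

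$$\zeta(s)=|s-\alpha/2|-|s-\alpha|+|s-(1+\alpha)/2|.$$

On the domain $[0,1]\times[-1,1]$ define

$$f_0(x)=\tfrac12|x|^2+\max\{x_2,0\}\,\zeta(x_1)+\max\{-x_2,0\}\,|x_1-\tfrac12|+|x_1-\alpha|.$$

On each of finitely many rectangles, $f_0$ is $\frac12(x_1\pm x_2)^2$ plus an affine function. Its slope jumps by $\zeta(x_1)+|x_1-\frac12|\ge0$ across $x_2=0$, by $2-2\max\{x_2,0\}\ge0$ across $x_1=\alpha$, and by nonnegative amounts across the other edges. Thus $f_0$ is convex.

The functions $f_\varepsilon=f_0+\frac\varepsilon2|\cdot|^2$, $0<\varepsilon\le1$, share a triangulation and have $\kappa=O(1/\varepsilon)$. We claim that

$$\operatorname{qc}(f_\varepsilon)\ge\tfrac14\log_2(1/\varepsilon)-2.\tag{2.4}$$

Suppose that $z$ is as in Proposition 2.3 for $f_\varepsilon$, with $R$ pieces. Along a segment traversed at unit speed, the squared speed of $z$ equals the second derivative of $f_\varepsilon$, except at finitely many points.

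The points $(s,0)$ and $(1-s,0)$ are joined below the axis by two diagonal segments on which $f_0$ is affine. Above the axis, $(s,0)$ is joined in the same way to $(\alpha-s,0)$ if $s\le\alpha$, and to $(1+\alpha-s,0)$ if $s\geq\alpha$. Each of these paths has length at most $\sqrt2$, and $z$ has speed $\sqrt\varepsilon$ along it. Following one path of each kind, we get

$$|z((s+\alpha) \bmod 1,\,0)-z(s,0)|\le3\sqrt\varepsilon .\tag{2.5}$$

On some interval of length at least $1/R$, the map $z(\cdot,0)$ is affine with speed at least 1. By Dirichlet's theorem there is an integer $k$ with $1\le k\le R$ such that the distance $\theta$ from $k\alpha$ to the integers is less than $1/R$. On the other hand $\theta\ge1/(4k)$, because $|2k^2-m^2|\ge1$ for every integer $m$.

Choose $s$ so that $s$ and $(s+k\alpha)\bmod1$ both lie in the interval, at distance $\theta$. Applying (2.5) $k$ times gives $1/(4k)\le3k\sqrt\varepsilon$, so $R^2\ge1/(12\sqrt\varepsilon)$. This proves (2.4). With $\varepsilon=0$, the same argument shows that $f_0$ has no model.

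## 3. Foldings and their certificates.

The size of a sum, intersection or product of polyhedral cones is at most the sum of their sizes. Linear images and preimages do not increase size. Neither does passage to the polar cone $K^\circ$: by Farkas' lemma, its description needs one nonnegative multiplier for each inequality describing $K$.

Let $C$ be a polyhedral cone in a Euclidean space $H$. Let $F$ map $C$ into a Euclidean space $H'$, with $|F(a)|=|a|$. A *certificate* for $F$ is a polyhedral cone $K\subset C\times H'$ that contains the graph of $F$ and satisfies

$$F(a)\cdot b'\ge a\cdot a'\quad\text{for all }a\in C,\ (a',b')\in K.\tag{3.1}$$

We call $F$ a *folding* if it has a certificate. Taking $a=a'$ in (3.1), we see that

$$|b'|\ge|a'|\quad\text{for all }(a',b')\in K.\tag{3.2}$$

A composition of foldings is a folding. Its certificate is obtained by composing the given ones as relations, and their sizes add.

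*Example* 3.1. (*Reflections.*) For $w\ne0$, let $F$ fix the half-space $w\cdot a\ge0$ and reflect the other half-space onto it. A certificate of size 2 is

$$\{(a,a+\theta w)\mid\theta\ge0,\ \theta|w|^2\ge-2w\cdot a\}.$$

Indeed, for $(a',b')$ in this cone one has $w\cdot b'\ge|w\cdot a'|$, while $w\cdot F(a)=|w\cdot a|$. The components orthogonal to $w$ are unchanged.

*Example* 3.2. (*Folding into a thin cone*, after [8].) Write the coordinates of $\mathbf R^M$ as $h,s_2,\dots,s_M$, and call $h$ the *axial* coordinate. For $\varepsilon=2^{-m}$ let

$$T=\{(h,s)\mid h\geq 0,\ 0\le s_i\le\varepsilon h\text{ for all }i\}.$$

Define $\Phi$ as follows. First replace $h$ by $|h|$. Then treat $i=2,\dots,M$ in turn: replace $s_i$ by $|s_i|$, and for $k=0,\dots,m$ reflect the half-space $s_i>2^{-k}h$ in its boundary.

Since $\arctan2^{-k}\ge\frac12\arctan2^{1-k}$, these reflections keep $(h,s_i)$ in the first quadrant. They do not increase its polar angle, so they do not decrease $h$. Hence $\Phi$ is a folding with values in $T$, and it has a certificate of size at most $2M(m+2)$.

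The map $\Phi$ is the identity on $T$, and nonaxial coordinates that are zero remain zero. If $b$ has axial coordinate zero and all nonzero coordinates of $a$ precede those of $b$, the order of the operations gives

$$\Phi(a+b)=\Phi(\Phi(a)+b).\tag{3.3}$$

Points of $T$ have nonnegative coordinates and satisfy $|z|^2\le(1+M\varepsilon^2)h^2$. Therefore

$$z\cdot z'\ge(1-M\varepsilon^2)|z||z'|\quad\text{for }z,z'\in T.\tag{3.4}$$

**PROPOSITION 3.3.** *Let $K\subset H\times H'$ be a polyhedral cone of size at most $r$. There is a folding $F:H\to H'\times H$, with a certificate of size at most $2r$, such that $F(a)=(b,0)$ whenever*

$$(a,b)\in K,\qquad|a|=|b|,\qquad b\cdot b'\ge a\cdot a'\ \text{ for all }(a',b')\in K.\tag{3.5}$$

*Proof.* Let

$$K^\sharp=\{(a,b,e)\mid(a+e,b)\in K,\ (a-e,-b)\in K^\circ\}.$$

This cone has size at most $2r$. Any two of its elements satisfy $(a+e)\cdot(a'-e')\le b\cdot b'$, and also the same inequality with their roles exchanged. Adding the two gives $b\cdot b'+e\cdot e'\ge a\cdot a'$.

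By Moreau's theorem [16], the vector $(2a,0)$ is in exactly one way the sum of orthogonal elements of $K$ and $K^\circ$. Write these as $(a+e,b)$ and $(a-e,-b)$, and put $F(a)=(b,e)$. Their orthogonality says that $|b|^2+|e|^2=|a|^2$. Thus $F$ is a folding with certificate $K^\sharp$. Under (3.5) the decomposition is $(a,b)+(a,-b)$, so $F(a)=(b,0)$. □

## 4. Folding a simplicial complex.

Let $\Sigma$ be a family of subsets of a finite set $I$ that is closed under taking subsets. Its members are called *faces*, and each has at most $d$ elements. We regard $\mathbf R^\sigma$ as a coordinate subspace of $\mathbf R^I$ and write $\|\cdot\|$ for the maximum norm.

Suppose that each $\mathbf R^\sigma$, $\sigma\in\Sigma$, carries an inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|$. Suppose that these agree on common faces and that, for some $G\ge2$,

$$G^{-1}\|x\|\le|x|\le G\|x\|\quad\text{for }x\in\mathbf R^\sigma.\tag{4.1}$$

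Suppose also that for each ordered pair of maximal faces $\bar\sigma,\sigma$ we have a bilinear form $\beta=\beta_{\bar\sigma\sigma}$ on $\mathbf R^{\bar\sigma}\times\mathbf R^\sigma$ with

$$\beta(x,x')=\langle x,x'\rangle\quad\text{when }x'\in\mathbf R^{\bar\sigma\cap\sigma},\tag{4.2}$$

$$|x|^2+|x'|^2-2\beta(x,x')\ge G^{-2}\|x-x'\|^2\quad\text{when }x\ge0,\ x'\ge0.\tag{4.3}$$

Throughout this section the constants implied by $O(\cdot)$ depend only on $d$.

**THEOREM 4.1.** *Under* (4.1)–(4.3) *there are, for the maximal faces $\sigma$, maps $z_\sigma:\mathbf R^\sigma_+\to\mathbf R^M$ with $|z_\sigma(x)|=|x|$, and polyhedral cones $\widehat K_\sigma\subset\mathbf R^\sigma_+\times\mathbf R^M$ of size $O(\log G)$ containing their graphs, such that*

$$z_{\bar\sigma}(x)\cdot z'\ge\beta_{\bar\sigma\sigma}(x,x')\quad\text{for all }x\in\mathbf R^{\bar\sigma}_+,\ (x',z')\in\widehat K_\sigma .\tag{4.4}$$

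*The dimension $M$ depends only on $d$.*

Near each face, the map will be assembled from a tangential part and a normal part, both of lower dimension. All its values will lie in a thin cone. For two points near a common face, (4.4) will follow by induction. For two points that are separated, it will follow from (3.4).

*Quotients and zones.* For faces $\tau\subset\sigma$, let $\pi_\tau$ be the orthogonal projection of $\mathbf R^\sigma$ onto $\mathbf R^\tau$, and let $\nu_\tau x=x-\pi_\tau x$. Then $\nu_\tau x$ is the shortest vector having the same entries as $x$ outside $\tau$. With $\|x\|_\tau=\max_{i\notin\tau}|x_i|$, it follows that

$$G^{-1}\|x\|_\tau\le|\nu_\tau x|\le G\|x\|_\tau.\tag{4.5}$$

Put $H_{\sigma/\tau}=\nu_\tau\mathbf R^\sigma$ and $C_{\sigma/\tau}=\nu_\tau\mathbf R^\sigma_+$. The latter consists of the elements of $H_{\sigma/\tau}$ whose entries outside $\tau$ are nonnegative. For $\tau\subsetneq\omega\subset\sigma$ and $0<\delta<1$, define polyhedral cones

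$$Z_\omega(\delta)=\{x\in C_{\sigma/\tau}\mid x_i\le\delta x_l\text{ for all }i\notin\omega,\ l\in\omega\setminus\tau\},$$

$$S_\omega(\delta)=\{x\in Z_\omega(\delta)\mid x_l\ge\delta^dx_{l'}\text{ for all }l,l'\in\omega\setminus\tau\}.$$

We call $Z_\omega(\delta)$ a *zone* of $\omega$. The ambient cone $C_{\sigma/\tau}$ will be clear from the context. Since $\|\nu_\omega x\|\le G^2\|x\|_\omega$, we have

$$|(\pi_\omega x)_l-x_l|\le G^2\delta\,x_l\quad\text{for }x\in Z_\omega(\delta),\ l\in\omega\setminus\tau.\tag{4.6}$$

In particular $\pi_\omega x\in C_{\omega/\tau}$ for such $x$ when $G^2\delta\le1$.

*The target space.* Let $\mathbf R^M$ be the orthogonal sum of copies of $\mathbf R^{4d}$, called *groups*, one for each pair of integers $(i,j)$ with $0\le i<j\le d$. Order the coordinates by increasing $j$. Let $E_{pk}$ be the sum of the groups with $p\le i<j\le k$. For $p<j<k$, the subspaces $E_{pj}$ and $E_{jk}$ of $E_{pk}$ are orthogonal to each other and to the group $(p,k)$. The coordinates of $E_{pj}$ precede those of $E_{jk}$.

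*The parameters.* Put $\varepsilon_d=1$. For $p=d-1,\dots,0$ define

$$\delta_p=\frac{\varepsilon_{p+1}}{8G^2},\qquad\delta_{pk}=4^{-k}\delta_p\quad(p<k\le d),\qquad\eta_p=4^{-d-1}\delta_p,$$

and let $\varepsilon_p$ be the largest power of 2 not exceeding $\eta_p^{d+1}/(6G^2\sqrt M)$. Then $\log(1/\varepsilon_p)=O(\log G)$ and

$$\varepsilon_p\le2\eta_p\le\delta_{pk}\le\frac{\varepsilon_j}{8G^2}\quad\text{for }j>p.\tag{4.7}$$

Apply Example 3.2 to the space $E_{pd}$ with $\varepsilon=\varepsilon_p$. Denote the thin cone by $T_p$, the folding by $\Phi_p$ and its certificate by $K_p$. The map $\Phi_p$ sends each $E_{pk}$ into itself.

**PROPOSITION 4.2.** *Let $p=\#\tau$ and $\eta_p\le\delta\le\frac14$.*

(a) *Each point of $Z_\omega(\delta)$ belongs to $S_{\omega'}(\delta)$ for some $\omega'$ with $\tau\subsetneq\omega'\subset\omega$.*

(b) *Let $x'\in S_\omega(\delta)\subset C_{\sigma/\tau}$ and $x\in C_{\bar\sigma/\tau}$ be unit vectors. Then either $\omega\subset\bar\sigma$ and $x\in Z_\omega(2\delta)$, or*

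$$G^{-2}\|x-x'\|^2\ge2M\varepsilon_p^2.\tag{4.8}$$

*Proof.* (a) List the entries indexed by $\sigma\setminus\tau$ in decreasing order, those in $\omega$ first. Cut the list just before the first entry that is at most $\delta$ times its predecessor, or at the end if there is none. Let $\omega'\setminus\tau$ consist of the indices before the cut.

(b) Let $m=\min_{l\in\omega\setminus\tau}x'_l$. By (4.5), $m\ge\delta^d/G$. Suppose $\|x-x'\|\le\delta m/4$. Then $x_l\ge3m/4>0$ for $l\in\omega\setminus\tau$, and $x_i\le5\delta m/4$ for $i\notin\omega$. This gives the first alternative. Otherwise $\|x-x'\|>\delta^{d+1}/(4G)$, and (4.8) follows from the choice of $\varepsilon_p$. □

**PROPOSITION 4.3.** *For all faces $\tau\subsetneq\sigma$, with $p=\#\tau$ and $k=\#\sigma$, there is a folding $z_{\sigma/\tau}:C_{\sigma/\tau}\to E_{pk}$ with values in $T_p$ and with a certificate $K_{\sigma/\tau}$ of size $O(\log G)$, such that for $\tau\subsetneq\omega\subset\sigma$,*

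$$z_{\sigma/\tau}(x)=\Phi_p\big(z_{\omega/\tau}(\pi_\omega x)+z_{\sigma/\omega}(\nu_\omega x)\big)\quad\text{when }x\in Z_\omega(\delta_{pk}).\tag{4.9}$$

Here $z_{\sigma/\sigma}=0$ and $K_{\sigma/\sigma}=\{0\}$, so (4.9) holds automatically for $\omega=\sigma$. Taking $\nu_\omega x=0$ in (4.9) shows that

$$z_{\sigma/\tau}=z_{\omega/\tau}\quad\text{on }C_{\omega/\tau}.\tag{4.10}$$

*Proof.* We use induction on $k-p$ and write $\delta=\delta_{pk}$. Call $\omega$ *intermediate* if $\tau\subsetneq\omega\subsetneq\sigma$. For intermediate $\omega$, the right side of (4.9) is already defined on the larger zone $Z_\omega(2\delta)$. Denote it by $y_\omega(x)$.

This vector has norm $|x|$ and lies in $T_p\cap E'$, where $E'$ is the orthogonal complement of the group $(p,k)$ in $E_{pk}$. If $k-p=1$, there are no intermediate faces, and only Step 3 is needed, with $K=\{0\}$.

*Step* 1. *The maps $y_\omega$ agree on overlaps.* Let $x\in Z_\omega(2\delta)\cap Z_{\omega'}(2\delta)$.

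Suppose first that there are $l\in\omega\setminus\omega'$ and $l'\in\omega'\setminus\omega$. Then $x_l\le2\delta x_{l'}\le4\delta^2x_l$, so $x_l=x_{l'}=0$. Hence all entries of $x$ outside $\omega\cap\omega'$ vanish. By (4.10), both $y_\omega(x)$ and $y_{\omega'}(x)$ equal $z_{(\omega\cap\omega')/\tau}(x)$.

Suppose next that $\omega\subsetneq\omega'$, and let $j=\#\omega$. Write $x=a+b+c$ with $a=\pi_\omega x$ and $c=\nu_{\omega'}x$. By (4.6), the entries of $a+b=\pi_{\omega'}x$ on $\omega'\setminus\tau$ lie between $\frac23$ and $\frac43$ times those of $x$. Thus $a+b$ belongs to the zone $Z_\omega(4\delta)$ of $C_{\omega'/\tau}$. Since $4\delta\le\delta_{p,\#\omega'}$, the induction hypothesis and (3.3) give

$$y_{\omega'}(x)=\Phi_p\big(z_{\omega/\tau}(a)+z_{\omega'/\omega}(b)+z_{\sigma/\omega'}(c)\big).\tag{4.11}$$

On the other hand, $b+c=\nu_\omega x$ belongs to the zone $Z_{\omega'}(2\delta)$ of $C_{\sigma/\omega}$, and $2\delta\le\delta_{jk}$ by (4.7). Therefore

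$$z_{\sigma/\omega}(b+c)=\Phi_j\big(z_{\omega'/\omega}(b)+z_{\sigma/\omega'}(c)\big).$$

Let $m=\min_{l\in\omega'\setminus\omega}x_l$. By (4.5), $|c|\le2G\delta m$ and $|b|\ge\frac23G^{-1}m$. Hence $|c|\le3G^2\delta|b|\le\varepsilon_j|b|/2$.

The vector $z_{\omega'/\omega}(b)\in T_j$ has axial coordinate at least $|b|/2$. The coordinates of $z_{\sigma/\omega'}(c)$ lie between $0$ and $|c|$, and they occupy different groups. The argument of $\Phi_j$ thus belongs to $T_j$, where $\Phi_j$ is the identity. It follows that $y_\omega(x)$ also equals (4.11).

We therefore have a single map $y$ on the union of the zones $Z_\omega(2\delta)$. Let $Y$ be the union of the smaller zones $Z_\omega(\delta)$, with $\omega$ intermediate.

*Step* 2. *A small cone containing the graph of $y$ over $Y$.* For $\tau\subsetneq\omega\subset\sigma$ and a polyhedral cone $K'\subset K_{\sigma/\omega}$, let $K(\omega,\delta,K')$ consist of the pairs $(x',z')\in S_\omega(\delta)\times T_p$ for which there exist $b_1,b_2$ with

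$$(\pi_\omega x',b_1)\in K_{\omega/\tau},\qquad(\nu_\omega x',b_2)\in K',\qquad(b_1+b_2,z')\in K_p.\tag{4.12}$$

Such pairs satisfy $|z'|\ge|x'|$, by (3.2) and the orthogonality of $b_1$ and $b_2$.

Let $K$ be the sum of the cones $K(\omega,\delta,K_{\sigma/\omega})$ over intermediate $\omega$, intersected with $H_{\sigma/\tau}\times E'$. By Proposition 4.2(a), $K$ contains the graph of $y$ over $Y$. We claim that

$$y(x)\cdot z'\ge\langle x,x'\rangle\quad\text{for }x\in Y,\ (x',z')\in K.\tag{4.13}$$

It suffices to treat $(x',z')$ in one summand. If $x$ or $x'$ is zero, (4.13) holds because $y(x)$ and $z'$ have nonnegative coordinates. Otherwise we apply Proposition 4.2(b) to $x/|x|$ and $x'/|x'|$.

In the first alternative, $y(x)=y_\omega(x)$. The three certificates in (4.12) then give

$$y(x)\cdot z'\ge z_{\omega/\tau}(\pi_\omega x)\cdot b_1+z_{\sigma/\omega}(\nu_\omega x)\cdot b_2\ge\langle\pi_\omega x,\pi_\omega x'\rangle+\langle\nu_\omega x,\nu_\omega x'\rangle=\langle x,x'\rangle.$$

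In the second alternative, (4.1), (4.8) and (3.4) give

$$\langle x,x'\rangle\le(1-M\varepsilon_p^2)|x||x'|\le y(x)\cdot z'.$$

*Step* 3. *Extension.* Apply Proposition 3.3 to $K$, with $H=H_{\sigma/\tau}$ and $H'=E'$. Embed the extra factor $H_{\sigma/\tau}$ isometrically in the group $(p,k)$. This gives a folding $F:H_{\sigma/\tau}\to E_{pk}$, and (4.13) shows that $F=y$ on $Y$.

Let $z_{\sigma/\tau}$ be the restriction of $\Phi_p\circ F$ to $C_{\sigma/\tau}$, and restrict its certificate accordingly. Since $y$ has values in $T_p$, (4.9) holds. The cone $K$ has fewer than $2^d$ summands and the induction has at most $d$ levels, so the certificate has size $O(\log G)$. □

*Proof of Theorem* 4.1. Fix a maximal face $\sigma$. Put $\widehat K_{\sigma/\sigma}=\{0\}$. By downward induction on $\tau\subsetneq\sigma$, with $p=\#\tau$, define

$$\widehat K_{\sigma/\tau}=K_{\sigma/\tau}\cap\sum_{\tau\subsetneq\omega\subset\sigma}K(\omega,\eta_p,\widehat K_{\sigma/\omega}).\tag{4.14}$$

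These cones have size $O(\log G)$. By Proposition 4.2(a) and (4.9), they contain the graphs of the maps $z_{\sigma/\tau}$. Note that they do not depend on any other maximal face.

Let $\bar\sigma\supset\tau$ be maximal, and let $x\in\mathbf R^{\bar\sigma}_+$ satisfy

$$2G^2x_i\le x_l\quad\text{for all }i\notin\tau,\ l\in\tau.\tag{4.15}$$

Write $\xi=\nu_\tau x$. We prove by downward induction on $\tau$ that

$$z_{\bar\sigma/\tau}(\xi)\cdot z'\ge\beta(x,x')\quad\text{for all }(x',z')\in\widehat K_{\sigma/\tau}.\tag{4.16}$$

For $\tau=\emptyset$, condition (4.15) is vacuous and (4.16) is the assertion of the theorem. For $\tau=\sigma$ there is nothing to prove. In general it suffices to treat $(x',z')$ in one summand of (4.14). The left side of (4.16) is then nonnegative, so we may assume $x'\ne0$.

Suppose $\xi=0$, so that $x\in\mathbf R^\tau_+$. If the entries of $x$ on $\tau$ are positive, then $x+sx'\in\mathbf R^\sigma_+$ for small $s>0$. By (4.2) and (4.3), $s^2|x'|^2-2s\beta(x,x')\ge0$. Thus $\beta(x,x')\le0$. By continuity this holds for every $x\in\mathbf R^\tau_+$, which gives (4.16).

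Suppose $\xi\neq0$. Scale $(x',z')$ so that $|x'|=|\xi|$, and apply Proposition 4.2(b) to the corresponding unit vectors with $\delta=\eta_p$.

In the first alternative, $\omega\subset\bar\sigma$ and $\xi\in Z_\omega(2\eta_p)$. By (4.7), formula (4.9) applies to $z_{\bar\sigma/\tau}(\xi)$, and $x$ satisfies (4.15) with $\omega$ in place of $\tau$. From (4.12) and the induction hypothesis we obtain

$$\begin{aligned}z_{\bar\sigma/\tau}(\xi)\cdot z'&\ge z_{\omega/\tau}(\pi_\omega\xi)\cdot b_1+z_{\bar\sigma/\omega}(\nu_\omega x)\cdot b_2\\&\ge\langle\pi_\omega\xi,\pi_\omega x'\rangle+\beta(x,\nu_\omega x').\end{aligned}$$

The vector $\pi_\omega x'$ lies in $\mathbf R^\omega$ and is orthogonal to $\mathbf R^\tau$. The first term in the last line is therefore $\langle x,\pi_\omega x'\rangle$, which equals $\beta(x,\pi_\omega x')$ by (4.2). This gives (4.16).

In the second alternative, consider $\hat x=\pi_\tau x+x'=x-\xi+x'\in\mathbf R^\sigma$. Its entries outside $\tau$ are those of $x'$. For $l\in\tau$, (4.1), (4.5) and (4.15) give

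$$\hat x_l\ge x_l-2G|\xi|\ge x_l-2G^2\|x\|_\tau\ge0.$$

Hence (4.3) applies to $x$ and $\hat x$. Using (4.2) and (4.8), it yields

$$2|\xi|^2-2\beta(x,x')\ge G^{-2}\|\xi-x'\|^2\ge2M\varepsilon_p^2|\xi|^2.$$

Thus $\beta(x,x')\le(1-M\varepsilon_p^2)|\xi||x'|$. Since $|z'|\ge|x'|$, (4.16) follows from (3.4). □

## 5. Exact models.

We now homogenize $f$ and apply Theorem 4.1 in barycentric coordinates.

*Proof of Theorem* 2.2. Let $d=n+1$ and $\Lambda=3\kappa^3$. For $\xi=(x,t)\in X$ with $t>0$, put

$$\varphi(\xi)=2t^2f(x/t)+\Lambda t^2.$$

On $X_\sigma$ this equals $\xi\cdot A_\sigma\xi$, where

$$A_\sigma=\begin{pmatrix}H_\sigma&h_\sigma\\h_\sigma^*&2\gamma_\sigma+\Lambda\end{pmatrix}.$$

From (2.2) and $2|t\,h_\sigma\cdot x|\le|x|^2/(2\kappa)+2\kappa^3t^2$, we get

$$(2\kappa)^{-1}|\xi|^2\le\xi\cdot A_\sigma\xi\le4\kappa^3|\xi|^2\quad\text{for all }\xi\in\mathbf R^d.\tag{5.1}$$

These formulas also agree at a common point $(r,0)$ of $X_\sigma$ and $X_{\bar\sigma}$. Indeed, on the convex set $\operatorname{dom}f$ we have

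$$|f(x)-f(x')|\le\kappa(1+|x|+|x'|)|x-x'|.$$

Comparing $f$ along two rays with direction $r$, one in each cell, gives $r\cdot H_\sigma r=r\cdot H_{\bar\sigma}r$. So $\varphi$ extends continuously to $X$.

The map $(x,t)\mapsto x/t$ carries a segment in $\{t>0\}$ monotonically onto a segment or a point. The slope jumps of $\varphi$ along the first segment are therefore positive multiples of slope jumps of $f$, and are nonnegative. With (5.1), this shows that $\varphi-(2\kappa)^{-1}|\cdot|^2$ is convex on $X$. The gradient inequality, first at interior points of $X_{\bar\sigma}$ and then by continuity, gives

$$\varphi(\xi)+\varphi(\xi')-2A_{\bar\sigma}\xi\cdot\xi'\ge(2\kappa)^{-1}|\xi-\xi'|^2\quad\text{for }\xi\in X_{\bar\sigma},\ \xi'\in X.\tag{5.2}$$

Let $I$ be the set of generators, and identify each $\sigma$ with the set of generators of $X_\sigma$. Define

$$\langle\lambda,\lambda'\rangle=A_\sigma W_\sigma\lambda\cdot W_\sigma\lambda'\ \text{ on }\mathbf R^\sigma,\qquad\beta_{\bar\sigma\sigma}(\lambda,\lambda')=A_{\bar\sigma}W_{\bar\sigma}\lambda\cdot W_\sigma\lambda'.$$

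The inner products agree on common faces because $\varphi$ is well defined, and (4.2) is immediate. The barycentric coordinate map $X\to\mathbf R^I$ is Lipschitz with constant $\kappa$ on each $X_\sigma$, hence on the convex set $X$. Thus (5.1) and (5.2) imply (4.1) and (4.3) with $G=2d\kappa^3$.

Take the cones of Theorem 4.1 and put

$$K=\sum_\sigma\{(W_\sigma\lambda,z)\mid(\lambda,z)\in\widehat K_\sigma\}\subset X\times\mathbf R^M.$$

This cone has size at most $c_nN\log\kappa$. Given $\xi\in X$, choose $\bar\sigma$ with $\xi\in X_{\bar\sigma}$, and let $z=z_{\bar\sigma}(W_{\bar\sigma}^{-1}\xi)$. Then $(\xi,z)\in K$ and $|z|^2=\varphi(\xi)$.

If also $(\xi,z')\in K$, adding (4.4) over the summands gives

$$z\cdot z'\ge A_{\bar\sigma}\xi\cdot\xi=|z|^2,$$

so $|z'|\ge|z|$. Hence (2.3) holds with $\Pi=\{(x,z)\mid((x,1),z)\in K\}$ and $\gamma=-\Lambda/2$. □

**COROLLARY 5.1.** *For every convex PLQ function $f$ there is a constant $c_f$ such that, for $0<\varepsilon\le\frac12$, both*

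$$f+\tfrac\varepsilon2|\cdot|^2\qquad\text{and}\qquad x\mapsto\min_u\{f(u)+\tfrac1{2\varepsilon}|u-x|^2\}$$

*have models with at most $c_f\log(1/\varepsilon)$ inequalities. In each case this order is optimal for some function $f$ of two variables.*

*Proof.* The first family has a fixed triangulation and $\kappa=O(1/\varepsilon)$. The second consists of the conjugates of $f^*+\frac\varepsilon2|\cdot|^2$, and $f^*$ is PLQ [2, Thm. 11.14]. Apply Theorem 2.2 and Proposition 2.1. For optimality take $f=f_0$ and $f=f_0^*$, respectively, with $f_0$ as in Example 2.4. □

**COROLLARY 5.2.** *Fix $n$. Let $f$ be a convex PLQ function on $\mathbf R^n$, given by a list of rational polyhedra and rational quadratic formulas. If $f$ is strictly convex, or finite and differentiable, then it has a model* (2.1) *and a representation* (1.2) *whose coefficients are rational and whose binary length is polynomial in that of the list.*

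*Proof.* Suppose $f$ is strictly convex. Parametrize the affine hull of its domain by some of the coordinates, and triangulate as in §2 without adding rays. In fixed dimension there are polynomially many rays, and hence polynomially many cells. The rays have integer generators of polynomial length. By Cramer's rule, $\log\kappa$ can be taken to be polynomially bounded, with $\kappa$ an integer.

All the parameters, projections and reflections in §§3 and 4 are then rational. The isometric embeddings in Step 3 can be chosen rational too: diagonalize the rational inner product, and write each of its at most $d$ positive diagonal entries as a sum of four rational squares. This is why the groups were given dimension $4d$.

All these numbers have polynomial length. Forming sums, intersections and polars merely assembles or transposes the systems containing them, and the recursion has bounded depth. The passage to (1.2) in Proposition 2.1 is equally explicit.

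If $f$ is finite and differentiable, then $f^*$ is strictly convex on its domain [2, Thm. 11.13 and Prop. 10.21]. Its pieces are the images of the pieces of $f$ under $\nabla f$. In fixed dimension these, and the quadratic formulas on them, have rational descriptions of polynomial length. Apply the first case to $f^*$ and use Proposition 2.1. □

**COROLLARY 5.3.** *Let $f$ be a finite, differentiable, convex PLQ function on $\mathbf R^n$ whose gradient has Lipschitz constant less than* 1. *Then there is a polyhedron $V\subset\mathbf R^n\times\mathbf R^M$ such that*

$$f(x)=\rho_{V,I}(x,0)+\text{const.},$$

*where $I$ is the identity matrix. Consequently $\nabla f(x)$ is the first component of the Euclidean projection of $(x,0)$ onto $V$. The size of $V$ satisfies the bound of Theorem* 2.2 *for $f^*-\frac12|\cdot|^2$.*

*Proof.* The conjugate $f^*$ is strongly convex with modulus greater than 1 [2, Prop. 12.60]. Hence $f^*-\frac12|\cdot|^2$ is strictly convex, and Theorem 2.2 gives

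$$f^*(y)=\gamma+\min_z\{\tfrac12|y|^2+\tfrac12|z|^2\mid(y,z)\in V\}.$$

Now take conjugates. □

## 6. Optimal control and monotone mappings.

We return to the control problems for which (1.1) was introduced. Consider the minimization of

$$\int_{t_0}^{t_1}L(x(t),u(t))\,dt+l(x(t_1),u_e)\tag{6.1}$$

subject to

$$\dot x=A(t)x+B(t)u+b(t),\qquad x(t_0)=B_eu_e+b_e,\qquad u(t)\in U,\quad u_e\in U_e.$$

Here $U$ and $U_e$ are nonempty convex polyhedra, and $A,B,b$ are continuous.

**COROLLARY 6.1.** *Suppose that $L$ and $l$ are convex PLQ functions, and that each is either strictly convex or finite and differentiable. Then* (6.1) *is an instance of the intertemporal problem $(\mathcal P)$ of* [1, §4], *with the same states and controls. For rational $L,l$ and fixed state and control dimensions, its dual control sets have descriptions of polynomial length.*

*If both functions are finite and differentiable and $U,U_e$ are bounded, then, up to an additive constant in the objective,* (6.1) *is also an instance satisfying the primal and dual finiteness conditions of* [1].

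*Proof.* Theorem 2.2, applied to the function or to its conjugate, and Proposition 2.1 give

$$L(x,u)=\rho_{V,Q}(q-Cx-Du),\qquad l(x,u_e)=\rho_{V_e,Q_e}(q_e-C_ex-D_eu_e).$$

This is the objective of $(\mathcal P)$ with its remaining terms set to zero. The bound on length is Corollary 5.2. In the differentiable case the gradients are Lipschitz, so after scaling Corollary 5.3 allows $Q$ and $Q_e$ to be positive definite. The finiteness conditions then follow from [1, Prop. 2.4]. □

In the last case the strong duality theorem and the minimaximum principle [1, Thms. 6.3 and 6.5] apply directly. In discrete time, $\operatorname{qc}$ is subadditive over the stages. A problem with such costs at each stage therefore has an exact model whose size is linear in the horizon, and $c_n$ refers only to the dimension of one stage.

Theorem 4.1 does not require $\beta$ to come from a convex function, and so it also applies to monotone mappings. Piecewise affine equations can be converted to complementarity problems by the work of Eaves and Lemke [17]. The related synthesis of piecewise linear multiport resistors was studied by Chua and Curtin [18]. Our last result gives a conversion that preserves monotonicity and has controlled size.

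**THEOREM 6.2.** *Let $F:\mathbf R^n\to\mathbf R^n$ be continuous, with $F(x)=H_\sigma x+h_\sigma$ on the $N$ cells of a triangulation of $\mathbf R^n$. Suppose that* (2.2) *holds with $\gamma_\sigma=0$, the matrices $H_\sigma$ not necessarily being symmetric. On $\mathbf R^n\times\mathbf R^n\times\mathbf R^M$ let $S$ be the monotone linear map*

$$S(x,y,z)=(\tfrac12y,-\tfrac12x,z).$$

*There is a polyhedron $V$ of size at most $c_nN\log\kappa$ with the following property. For every $\bar y\in\mathbf R^n$, the variational inequality*

$$\bar v\in V,\qquad\big(S\bar v-(\bar y,0,0)\big)\cdot(v-\bar v)\ge0\quad\text{for all }v\in V\tag{6.2}$$

*has a solution, and every solution has first component $F^{-1}(\bar y)$.*

*Proof.* Let $\Lambda=3\kappa^3$ and $A_\sigma(x,t)=(H_\sigma x+th_\sigma,\Lambda t)$. Since $F$ is Lipschitz, these linear maps fit together into a continuous map $A$ on the half-space $X$. They satisfy (5.1). Integration along a segment gives

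$$(A\xi-A\xi')\cdot(\xi-\xi')\ge(2\kappa)^{-1}|\xi-\xi'|^2.$$

In barycentric coordinates, use the forms

$$\beta_{\bar\sigma\sigma}=\tfrac12(A_{\bar\sigma}\xi\cdot\xi'+\xi\cdot A_\sigma\xi'),$$

with $\beta_{\sigma\sigma}$ as the inner products. Continuity of $A$ gives their compatibility and (4.2). Conditions (4.1) and (4.3) follow as in §5. Let

$$K=\sum_\sigma\{(W_\sigma\lambda,A_\sigma W_\sigma\lambda,z)\mid(\lambda,z)\in\widehat K_\sigma\},\qquad V=\{(x,y,z)\mid((x,1),(y,\Lambda),z)\in K\}.$$

Being continuous and strongly monotone, $F$ is bijective and maximal monotone. Given $\bar y=F(\bar x)$, let $\bar z$ be the value at $(\bar x,1)$ of a map supplied by Theorem 4.1. Then $\bar v=(\bar x,\bar y,\bar z)\in V$, and (4.4) gives

$$\bar z\cdot z-\tfrac12(\bar y\cdot x+\bar x\cdot y)\ge\Lambda\quad\text{for all }(x,y,z)\in V,$$

with equality at $\bar v$. This is (6.2).

Finally, consider all pairs $(x,\bar y)$ for which $x$ is the first component of a solution of (6.2). They form a monotone set, because $S$ is monotone. This set contains the graph of $F$, and by maximality it equals that graph. □
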